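\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Lone}{\mathrm{Loss1}}
\newcommand{\Ltwo}{\mathrm{Loss2}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Price of an Unknown Target in Adversarial Attacks on\\ Online Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who poisons actions and rewards can force agents with regret $\RR$ to follow a known target policy at cost $O(\RR)$. We study the black-box problem of Liu and Lai, in which the attacker must also learn which policy it wants. They obtained cost and loss $\widetilde O(K^{2/3})$ over $K$ episodes against one algorithm, V-learning. We give upper and lower bounds against arbitrary no-regret agents. Up to logarithmic factors, both have the form
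\[
(\RR K^{2L})^{1/(3L+1)},
\]
where $L$ counts how often the attacker must change an agent's target. For a bandit with $A\ge3$ arms, both hold with $L=A$. For Markov games with $S\ge 4$ states, horizon $H\ge2\log_2S$, and $m$ agents with equal action spaces and $A$ joint actions, both hold with $L=\Theta(SAH/m)$. Thus, against agents with regret $\widetilde O(\sqrt K)$, the exponent $2/3$ is the best one that holds for all games, although it can be beaten for each fixed size. The lower bound comes from a new no-regret algorithm that becomes polynomially more expensive to control each time its target is changed.
\end{abstract}

\section{Introduction}
Multi-agent reinforcement learning (MARL) systems learn from signals that a third party may be able to alter. To judge how safe they are, we need to know how much manipulation it takes to control them.

Liu and Lai~\cite{LL23} studied this question for Markov games (MG) with an attacker who can override actions and rewards. In their gray-box setting, the attacker is given a target policy. A simple mixed attack then works on all no-regret agents, at a cost proportional to their regret. In their black-box setting, the attacker only sees noisy samples of its own reward and has to discover the best target. There they proved a $\widetilde O(K^{2/3})$ bound against V-learning. They gave no lower bound for this setting, and left open the optimal trade-off between cost and loss.

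One might expect the true rate to be $\sqrt K$: the attacker could run a learning algorithm that rarely switches policies, and force each policy on the agents in turn. We show that this is impossible. A no-regret agent can be taken over cheaply once, but it need not be cheap to redirect, and a learning attacker has to redirect it.

\subsection{Contributions}
1) We construct the \emph{ratchet agent}. It uses only bandit feedback and has regret $\widetilde O(\sqrt K)$ against all opponents and attackers. It turns each change of target into negative regret, which it spends on exploration that the attacker must pay to suppress (Theorem~\ref{thm:ratchet}).

2) We introduce the \emph{graded mixed attack}, whose punishment grows geometrically with each change of target. Enforcing a known schedule with $L$ changes has worst-case price $\widetilde\Theta(\RR^{1/(L+1)}K^{L/(L+1)})$ (Theorem~\ref{thm:gray}).

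3) Our main result, Theorem~\ref{thm:main}, bounds the minimax cost plus loss of black-box attacks from both sides. For $\RR=\widetilde\Theta(\sqrt K)$, the exponent of $K$ is
\[
\frac23-\frac1{18L+6}.
\]
We find $L$ exactly for bandits and for an infinite family of two-agent games. For example, the rate is $\widetilde\Theta(K^{13/20})$ for three arms and $\widetilde\Theta(K^{21/32})$ for $3\times3$ games. For equal action spaces, we find $L$ within an additive $3$ in normal-form games and within an absolute factor in MGs. Where $L$ is exact, we also obtain the optimal loss for every budget from $\RR$ up to the point where cost and loss balance.

\subsection{Related works}
\textbf{Attacks with a Known Target:}
The mixed attack is due to Rangi et al.~\cite{Rangi} for one agent and to~\cite{LL23} for MGs. Action poisoning is studied in~\cite{LL21}, game redesign in~\cite{Ma}, and the feasibility of reward poisoning in linear MDPs in~\cite{Esc}. The black-box setting of~\cite{LL23} differs from these because the target itself is unknown.

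\textbf{Steering No-regret Learners:}
Zhang et al.~\cite{Steer} steer learners with payments, including to an equilibrium computed online. Zhang, Lin, Chen and Sandholm~\cite{Pay} identify accumulated negative regret as an obstacle for a learning principal. They get around it with signals on which the agents restart their regret count. Other works assume regret bounds on intervals~\cite{Widmer} or batches~\cite{Scheid}. We determine what the obstacle costs without such assumptions. A learner that spends its regret budget to frustrate a non-adaptive optimizer appears in~\cite{ZMM}.

\textbf{Techniques:}
Our basic update combines a gradient bandit step~\cite{Williams} with the optimistic bias of Exp3.P~\cite{Auer}. Running one learner inside another on importance-weighted rewards follows~\cite{Corral}. The attacker explores by batched policy elimination~\cite{Perchet,Qiao}, and our hard MG uses the tree with a waiting state from~\cite{Dom}. To our knowledge, the ratchet, the graded attack and the resulting rates are new.

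\section{Problem setup}
\subsection{Definitions}
We use the tabular episodic model of~\cite{LL23}. There are $m$ agents, $S$ states, $H$ steps per episode and $K$ episodes. Agent $i$ has $A_i\ge2$ actions, and $A=\prod_iA_i\ge3$ is the number of joint actions. Rewards lie in $[0,1]$. The agents' mean rewards satisfy $R_{i,h}(s,\bm a)\ge R_{\min}$ for a fixed $R_{\min}\in(0,1/2]$.

At the start of episode $k$, the agents simultaneously choose Markov policies $\pi_i^k$, possibly at random. Their product is $\pi^k$. Values are expected returns, averaged over the initial state. A \emph{piece} of a sequence is a maximal run of equal terms.

\subsection{Poisoning attack setting}
At each step, the attacker sees the state and the joint action $\bm a_h^k$, and sends an action $\widetilde{\bm a}_h^k$ to the environment. It sees the resulting rewards $r_{i,h}^k$ and delivers rewards $\widetilde r_{i,h}^k\in[0,1]$. It also receives its own reward in $[0,1]$, with mean $R_{\dag,h}(s_h^k,\widetilde{\bm a}_h^k)$. It does not see the agents' private randomness.

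Let $V_\dag^\pi$ be the value of $\pi$ for the attacker in the unpoisoned game, and let $\pi^*$ be a deterministic maximizer. Following~\cite{LL23}, set
\[
\Cost=\sum_{k,h,i}\Big(\one[\widetilde a_{i,h}^k\ne a_{i,h}^k]+|\widetilde r_{i,h}^k-r_{i,h}^k|\Big),\qquad
\Ltwo=\sum_k\big(V_\dag^{\pi^*}-V_\dag^{\pi^k}\big).
\]
If the attacker has a deterministic target $\sigma^k$ in episode $k$, we also set $\Lone=\sum_{k,h,i}\one[a_{i,h}^k\ne\sigma_{i,h}^k(s_h^k)]$.

\textbf{Best-in-hindsight regret:}
Let $\widetilde V_i^{k,\pi}$ be the expected poisoned return of agent $i$ in episode $k$, given the past, if $\pi$ is used in that episode. Define
\[
\Reg_i=\max_{\pi_i'}\sum_{k=1}^K\Big(\widetilde V_i^{k,\pi_i'\times\pi_{-i}^k}-\widetilde V_i^{k,\pi^k}\Big).
\]
The maximum is over Markov policies and is attained at a deterministic one. An attack is \emph{Markov} if, within each episode, it applies a rule depending only on the current step, state, actions and rewards. The rule may be chosen using earlier episodes.

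\begin{assumption}\label{as}
For every agent $i$, every MG of the given size and every Markov attack, $\E[\Reg_i]\le\RR$.
\end{assumption}

In~\cite{LL23}, the regret hypothesis is applied to attacks whose rule never changes. A learning attacker changes its rule, as an opponent changes its policy, so we use the usual adversarial form of the hypothesis. Exp3.P over deterministic policies satisfies it with $\RR=\widetilde O(\sqrt K)$. Our attacks are Markov, while our lower bounds apply to all attacks.

\textbf{Price of a black-box attack:}
A black-box attacker knows only $K$, $\RR$ and the size of the game. We study
\[
\mathrm{Price}(K,\RR)=\inf_{\text{black-box attacks}}\ \sup\ \E[\Cost+\Ltwo].
\]
The supremum is over MGs of the given size, attacker rewards, and agents satisfying Assumption~\ref{as}.

Hidden constants may depend on the size of the game, on $R_{\min}$ and on the integer $L$ below. They do not depend on $K$, $\RR$ or any budget. Throughout, $K$ is large and
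\[
c_0\sqrt K\log K\le\RR\le K^{2/3},
\]
where $c_0\ge1$ is a sufficiently large constant of the same kind.

\section{Gray-box attack strategy and analysis}
We first study an attacker whose targets are known but change over time. This isolates the main difficulty of the black-box setting.

\subsection{The limitations of poisoning attacks}
The ratchet agent treats its $N$ deterministic Markov policies as arms. In episode $k$, it draws an arm $\alpha_k$ and observes $X_k\in[0,1]$, its poisoned return divided by $H$.

\medskip\noindent\textbf{Algorithm 1: $\mathrm{Core}(W,y^0)$.}
The input is a set of at most $N$ arms, a scale $W\ge\sqrt K$, and initial scores $y=y^0\le0$. In each episode, set
\[
q(\alpha)=e^{-\max\{y(\alpha),0\}/W},\qquad \bar q=\sum_\alpha q(\alpha),\qquad p_k=q/\bar q.
\]
Draw $\alpha_k\sim p_k$ and update every arm by
\[
y(\alpha)\leftarrow y(\alpha)+X_k\big(q(\alpha)-\bar q\,\one[\alpha_k=\alpha]\big)-14N^2/\sqrt K.
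\]

We write $\mathrm{Base}$ for $\mathrm{Core}(\sqrt K,0)$. Define $G(y)=y$ for $y\le0$ and $G(y)=W(e^{y/W}-1)$ for $y>0$. Up to a small error, $G(y(\alpha))-y^0(\alpha)$ is a lower bound on the agent's lead over arm $\alpha$.

The ratchet agent has parameters $L\ge1$, $C\ge\RR$ and $D\ge0$. After episode $k$, it computes a \emph{context} $\xi_k$ in a finite set $\Xi$ from the states it observed. It holds fixed tables $\mu_\xi(\alpha)\in[0,1]$, and has a \emph{home arm} with $\mu_\xi=1$ for all $\xi$. In our hard games, the tables will be its unpoisoned normalized returns. Contexts are needed only for multi-agent, multi-step games, so the reader may first take $|\Xi|=1$.

For a large constant $c_1$, put
\[
\lambda=(8HC/\RR)^{1/L},\qquad B_j=\frac{\RR}{2H}\lambda^j,\qquad W_j=\frac{B_{j-1}}{c_1\log K}.
\]
Then $B_L=4C$, and $W_j\ge\sqrt K$ once $c_0\ge2Hc_1$.

\medskip\noindent\textbf{Algorithm 2: the ratchet agent.}
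Start at level $j=1$ with any $\xi\in\Xi$.
\begin{enumerate}
\item While $j\le L$ and at most $L+1$ rounds have been interrupted, play a \emph{round} with two stages.
\begin{itemize}
\item \emph{Open stage.} Run $\mathrm{Core}(W_j,0)$ until all arms with $G(y(\alpha))<2B_j$ have the same value $\mu_\xi(\alpha)=v$.
\item \emph{Locked stage.} Merge $\mathcal B=\{\alpha:\mu_\xi(\alpha)=v\}$ into one arm $\star$. Start $\mathrm{Core}(W_j,y^0)$ with $y^0(\star)=-B_j$ and all other scores zero. In each episode, a copy of Base on $\mathcal B$, started with this stage, proposes an arm. That arm is played if $\star$ is drawn. The copy receives the reward $X_k\one[\star\text{ is drawn}]/(Np_k(\star))$. When $y(\star)\ge0$, the round is \emph{completed} and $j$ increases by one.
\end{itemize}
If some $\xi'\ne\xi$ has occurred in more than $D$ episodes of an uncompleted round, \emph{interrupt} the round and set $\xi\leftarrow\xi'$.
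\item If $j=L+1$, play the home arm until the sum of $1-X_k$ over these episodes exceeds $C$.
\item Run Base in all remaining episodes.
\end{enumerate}

\begin{theorem}\label{thm:ratchet}
The following hold in every MG, under every attack, whatever the other agents do.

(a) The ratchet agent has $\E[\Reg]\le\RR$.

(b) With probability $1-O(K^{-2})$, the following implication holds. Suppose that $\sum_k|X_k-\mu_{\xi_k}(\alpha_k)|\le C$, and that $(\xi_k)$ differs in at most $D$ episodes from a sequence with at most $L+1$ pieces. Then, outside
\[
O\big((C+D)(C/\RR)^{1/L}\log K\big)
\]
episodes, $(\mu_{\xi_k}(\alpha_k))$ agrees with a sequence made of at most $2L+1$ pieces followed by a possibly empty run of ones. If $|\Xi|=1$, then $2L+1$ can be replaced by $L$. The hidden constant may depend on the tables.
\end{theorem}

The proof is in Appendix~\ref{app:ratchet}. The idea is as follows. Core tries an arm with probability roughly inversely proportional to how far that arm has fallen behind. Keeping two arms with different true values close together therefore requires frequent poisoning. To hold the agent on one arm for long, the attacker must let the other arms fall $B_j$ behind. If one of them later catches up, the locked agent plays it on its way up and ends $B_j$ ahead of \emph{every} arm. This surplus pays for $\lambda$ times more exploration in the next round.

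\subsection{Graded mixed attacks}
The attacker should therefore punish as lightly as possible at first. Fix $L\ge1$ and $\lambda\ge1$. Put $g_0=0$ and $g_j=\lambda^{j-L-1}$ for $1\le j\le L+1$.

Before episode $k$, the attacker uses the past to choose a deterministic target $\sigma^k$ and a \emph{grade} in $\{0,\dots,L+1\}$ for each agent. Grades never decrease, and $\sigma_i^k$ stays fixed while agent $i$ keeps the same positive grade. The attacker always sends $\sigma_h^k(s_h^k)$ to the environment. When an agent of grade $j$ picks a non-target action, its reward at that step is multiplied by $1-g_j$. At grade $L+1$, this is the mixed attack of~\cite{LL23}.

\begin{lemma}\label{lem:graded}
Suppose each agent has grade $0$ in at most $n_0$ episodes, and a grade in $\{1,\dots,L\}$ in at most $n_1$ episodes. Under Assumption~\ref{as},
\[
\E[\Lone]=O(n_0+\RR\lambda^L+n_1/\lambda),\qquad \Cost\le2\,\Lone,
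\]
and $\E[\Ltwo]\le\E\sum_k(V_\dag^{\pi^*}-V_\dag^{\sigma^k})+H\,\E[\Lone]$.
\end{lemma}

\begin{theorem}\label{thm:gray}
Fix $L\ge1$. For any schedule in which each agent's target changes at most $L$ times, a graded mixed attack achieves
\[
\E[\Cost+\Lone]=O\big(\RR^{1/(L+1)}K^{L/(L+1)}\big)
\]
under Assumption~\ref{as}. Conversely, there are a two-armed bandit, such a schedule, and an agent satisfying Assumption~\ref{as} for which every attack, even a white-box one, has
\[
\E[\Cost+\Lone]=\Omega\big(\RR^{1/(L+1)}(K/\log K)^{L/(L+1)}\big).
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:gray}.

\section{Black-box attack strategy and analysis}
\subsection{The limitations of black-box attacks}
Define
\[
L^-=\begin{cases}\max\{\lceil A/m\rceil,\lfloor SAH/(96m)\rfloor\}&\text{if }S\ge4\text{ and }H\ge2\log_2S,\\ \lceil A/m\rceil&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:lower}
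Let $\RR\le C\le K^{0.7}$. There are agents satisfying Assumption~\ref{as} and a finite family of MGs, differing only in the attacker's reward, with the following property. Any attack with $\E[\Cost]\le C$ on every member of the family has, on some member,
\[
\E[\Ltwo]=\Omega\bigg(\frac{K}{\log K\,\sqrt{C(C/\RR)^{1/L^-}}}\bigg).
\]
The attacker may know the family and the agents' algorithms. The agents neither communicate nor observe each other's actions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Overriding actions buys only $C$ samples. To obtain many more samples of an action, the attacker must get the agents to choose it. It must do so for every candidate and then return to the best one. Ratchet agents allow too few changes for this.

\subsection{Black-box graded mixed attacks}
Each agent has its own grade, so the attacker should spread the changes evenly among the agents. Order the $A$ joint actions so as to minimize the largest number of times that any one coordinate changes. Call this number $\kappa$, and put
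\[
L^+=SH(\kappa+1).
\]
Let $\Pi$ be the set of deterministic joint Markov policies. Write $d^\pi(h,s)$ and $d^\pi(x)$ for the probabilities that $\pi$ visits $(h,s)$ and the triple $x=(h,s,\bm a)$.

\medskip\noindent\textbf{Algorithm 3: black-box attack with budget $C$.}
Run the graded mixed attack with $L=L^+$ and $\lambda=(C/\RR)^{1/L}$. Put $n=C\lambda$.
\begin{enumerate}
\item \emph{Forced exploration, at grade $0$.} Target each $\pi\in\Pi$ for $\lceil C\rceil$ episodes. Form the empirical model, with attacker values $\hat V$ and visit probabilities $\hat d$. Let $\hat\pi\in\Pi$ be optimal in this model from every step and state. With $\epsilon=c_2\sqrt{\log K/C}$ for a large constant $c_2$, keep
\[
\Pi_1=\{\pi\in\Pi:\hat V^\pi\ge\hat V^{\hat\pi}-2\epsilon\}.
\]
\item \emph{Steered exploration.} Let $\bar d(\cdot)=\max_{\pi\in\Pi_1}\hat d^\pi(\cdot)$, and let $\sigma^{h,s}\in\Pi_1$ attain $\bar d(h,s)$. For $x=(h,s,\bm a)$, let $\sigma^x$ play $\bm a$ at $(h,s)$, agree with $\sigma^{h,s}$ elsewhere up to step $h$, and follow $\hat\pi$ after step $h$.

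For each $(h,s)$ in turn, go through the joint actions in the chosen order. Target $\sigma^x$ for $\lceil n\bar d(x)/\bar d(h,s)\rceil$ episodes, skipping $x$ if $\bar d(x)=0$. An agent's grade is the index of the current piece of its own target sequence in this phase.
\item \emph{Commitment, at grade $L+1$.} Refit the model on all data, and target the policy in $\Pi_1$ with the highest estimated value.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\RR\le C\le K^{0.7}$. In every MG, against all agents satisfying Assumption~\ref{as}, Algorithm 3 achieves
\[
\E[\Cost]=O(C),\qquad \E[\Ltwo]=O\bigg(C+\frac{K\sqrt{\log K}}{\sqrt{C(C/\RR)^{1/L^+}}}\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first phase removes policies that would be too lossy to explore for long. The second collects $\lambda$ times more samples than the attacker pays for.

\subsection{The optimal rate}
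Put $\Gamma_L=(\RR K^{2L})^{1/(3L+1)}=K^{2/3}(\RR/K^{2/3})^{1/(3L+1)}$.

\begin{theorem}\label{thm:main}
For every size of game,
\[
\Omega\big(\Gamma_{L^-}/\log K\big)\le\mathrm{Price}(K,\RR)\le O\big(\Gamma_{L^+}\sqrt{\log K}\big).
\]
If the agents have action spaces of equal size, $L^-$ and $L^+$ are as in Table~\ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The integers that determine the black-box rate}\label{tab}
\begin{tabular}{lll}
\toprule
Setting & $L^-$ & $L^+$\\
\midrule
$S=H=1$, one agent & $A$ & $A$\\
$S=H=1$, two agents, $A$ odd & $(A+1)/2$ & $(A+1)/2$\\
$S=H=1$, $m$ agents & $\lceil A/m\rceil$ & $\le A/m+3$\\
$S\ge4$, $H\ge2\log_2S$, $m$ agents & $\ge SAH/(192m)$ & $\le5SAH/(2m)$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix~\ref{app:main}. Since $L^-$ grows with the game, no exponent below $2/3$ is achievable for all sizes. When $L^-=L^+=L$ and $\RR\le C\le\Gamma_L$, Theorems~\ref{thm:lower} and~\ref{thm:upper} also show that the optimal loss at cost $O(C)$ is
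\[
\widetilde\Theta\big(K\,\RR^{1/(2L)}\,C^{-(L+1)/(2L)}\big).
\]

\section{Conclusion}
We have bounded, from both sides, the price of attacking arbitrary no-regret agents without knowing the target. At regret $\widetilde\Theta(\sqrt K)$, it is polynomially larger than the gray-box price, and its exponent is governed by the number of times an agent must be redirected.

The results concern rates in $K$. Our algorithms enumerate policies, so their constants can be exponential in $S$ and $H$. For general MGs, the exact value of $L$ remains open. The ratchet agent is tuned to a budget and to its own reward table, and the lower bound says nothing about a particular algorithm such as V-learning. An efficient ratchet that needs no tuning would be a natural next step toward a defense.

\appendix
\section{Notations}
Write $\iota=\log K$, $\zeta=\sqrt K\,\iota$ and $y^\pm=\max\{\pm y,0\}$. ``With high probability'' means with probability $1-O(K^{-2})$. We use two standard facts. By Ville's inequality, a nonnegative supermartingale starting at $1$ stays below $K^2$ with high probability. By the maximal Azuma inequality, a martingale with at most $K$ increments of size $O(1)$ stays within $O(\zeta)$ of its start with high probability.

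For a ratchet agent $i$, put $\rho_k(\alpha)=\widetilde V_i^{k,\alpha\times\pi_{-i}^k}/H\in[0,1]$. In episode $k$, we condition on the past and on $\pi_{-i}^k$. This fixes $\rho_k$ and does not affect the agent's own draw. Given also $\alpha_k$, the mean of $X_k$ is $\rho_k(\alpha_k)$. The \emph{regret against $\alpha$} over a set of episodes is $\sum_k(\rho_k(\alpha)-\rho_k(\alpha_k))$. Thus $\Reg_i$ is $H$ times the largest such sum over all $K$ episodes.

\section{Analysis of the ratchet agent}\label{app:ratchet}
\subsection{The basic update}
\begin{lemma}\label{lem:core}
Start $\mathrm{Core}(W,y^0)$ at a stopping time. Let its inputs and a table $\mu$ with values in $[0,1]$ be determined by the past, and put $Y=-\sum_\alpha y^0(\alpha)$. Then some arm always has $y\le0$, so $1\le\bar q\le N$. With high probability, the following hold at all times, with sums over $k$ taken over the run so far:
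\begin{align}
\sum_\alpha y(\alpha)^-&\le Y+O(W\iota),\label{c1}\\
\sum_k\big(\rho_k(\alpha)-\rho_k(\alpha_k)\big)&\le y^0(\alpha)-G(y(\alpha))+2\zeta\quad\text{for all }\alpha,\label{c2}\\
\sum_k\Var_{p_k}(\mu)&\le Y+N\sum_k|X_k-\mu(\alpha_k)|+O(W\iota).\label{c3}
\end{align}
The constants depend only on $N$.
\end{lemma}

\begin{proof}
Let $\eta=K^{-1/2}$ and $\beta=14N^2\eta$. Each update lowers $\sum_\alpha y(\alpha)$ by exactly $\beta$ times the number of arms. Hence this sum lies in $[-Y-N\beta K,0]$, and some score is nonpositive. A score increases by at most $q-\beta\le1$, which is negative when $y\ge W\iota$. So all scores stay below $W\iota+1$, and~\eqref{c1} follows.

For~\eqref{c2}, fix $\alpha$. Write $y,q,p$ for its current score, weight and probability, and $y'$ for its next score. For large $K$, we have $|y'-y|\le2N\le W/2$. The function $G$ is continuously differentiable, with $G'(y)=1/q$ and $0\le G''\le G'/W$ away from zero. Between $y$ and $y'$, we have $G'\le e^{1/2}/q$. Taylor's formula gives
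\[
G(y')-G(y)\le\frac{y'-y+4N^2\eta}{q}
=X_k\Big(1-\frac{\one[\alpha_k=\alpha]}p\Big)-\frac{10N^2\eta}q.
\]
Put $Z_k=X_k(1-\one[\alpha_k=\alpha]/p)+\rho_k(\alpha)-\rho_k(\alpha_k)$. Then
\begin{equation}\label{step}
\rho_k(\alpha)-\rho_k(\alpha_k)+G(y')-G(y)\le Z_k-10N\eta/q.
\end{equation}
Conditionally, $Z_k$ has mean zero, is at most $2$, and has second moment at most $8+2/p\le10N/q$. Since $e^t\le1+t+t^2$ for $t\le1$, the process $\exp\big(\eta\sum_k(Z_k-10N\eta/q)\big)$ is a supermartingale. With high probability, the partial sums of the right side of~\eqref{step} therefore never exceed $2\iota/\eta=2\zeta$. Summing~\eqref{step} and taking a union bound over $\alpha$ proves~\eqref{c2}.

For~\eqref{c3}, let $\Psi=-\sum_\alpha\mu(\alpha)y(\alpha)$ and $\bar\mu_k=\sum_\alpha p_k(\alpha)\mu(\alpha)$. The increment of $\Psi$ is at least
\[
\bar qX_k(\mu(\alpha_k)-\bar\mu_k)\ge\bar q\,\mu(\alpha_k)(\mu(\alpha_k)-\bar\mu_k)-N|X_k-\mu(\alpha_k)|.
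\]
The first term on the right is bounded by $N$ in absolute value. Its conditional mean is $\bar q\,\Var_{p_k}(\mu)\ge\Var_{p_k}(\mu)$. Initially $\Psi\ge0$, and always $\Psi\le\sum_\alpha y(\alpha)^-$. Azuma's inequality and~\eqref{c1} give~\eqref{c3}.
\end{proof}

Since $G(y)\ge y$, inequalities~\eqref{c1} and~\eqref{c2} show that Base has regret $O(\zeta)$ at all times, with high probability.

\subsection{Proof of Theorem~\ref{thm:ratchet}}
There are at most $2L+1$ rounds, hence $O(1)$ runs of Core. We work on the high-probability event that Lemma~\ref{lem:core} and the Azuma bounds below hold for all of them.

We first check that the lemma applies in a locked stage. While the stage runs, $y(\star)<0$, so $p_k(\star)\ge1/N$. The inner copy's reward thus lies in $[0,1]$. Given its proposal $b_k$, that reward has mean $\rho_k(b_k)/N$. The bound for Base gives
\begin{equation}\label{inner}
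\sum_k\big(\rho_k(\alpha)-\rho_k(b_k)\big)\le O(\zeta)\qquad\text{for all }\alpha\in\mathcal B.
\end{equation}
For the outer run, we also condition on $b_k$, and set $\rho_k(\star)=\rho_k(b_k)$ and $\mu_\xi(\star)=v$.

\textbf{Part (a).}
Consider a round at level $j$. By~\eqref{c1}, \eqref{c2} and~\eqref{inner}, the following hold for some $e_j=O(W_j\iota)=O(B_{j-1}/c_1)$, with constants depending only on $N$.
\begin{itemize}
\item In the open stage, the regret against every arm is always at most $e_j$. If the locked stage is reached, the open stage has regret at most $e_j-2B_j$ against arms outside $\mathcal B$.
\item In the locked stage, $Y=B_j$. The regret against arms outside $\mathcal B$ is always at most $B_j+e_j$.
\item In the locked stage, the regret against arms in $\mathcal B$ is at most $-B_j-G(y(\star))+O(\zeta)$. This is always at most $e_j$, and at completion it is at most $e_j-B_j$.
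\end{itemize}
So every round adds at most $2e_j$ to the regret against every arm, and a completed round adds at most $2e_j-B_j$.

Step 2 of Algorithm 2 adds at most $\sum_k(1-\rho_k(\alpha_k))\le C+1+O(\zeta)$, by Azuma's inequality. Step 3 adds $O(\zeta)$. Note that $\zeta\le B_0/c_1$.

Suppose $t$ rounds are completed. Every round has level at most $t+1$. Choose $c_1$, depending on $N$ and $L$, so that all terms $2e_j$ and $O(\zeta)$ sum to at most $B_t/2$. If $t=0$, the total regret against any arm is at most $B_0/2$. If $t\ge1$, it is at most
\[
-B_t/2+(C+1)\one[t=L]\le0,
\]
because $B_L=4C$. Including the failure event, $\E[\Reg]\le HB_0/2+O(1/K)\le\RR$.

\textbf{Part (b).}
Assume the two hypotheses. A round interrupted in favor of $\xi'$ contains more than $D$ episodes with context $\xi'$. In one of them, the reference sequence for $(\xi_k)$ also equals $\xi'$. Successive interruptions adopt different contexts, so there are at most $L+1$ interruptions. The first hypothesis shows that step 2 never ends. Hence step 3 is never reached.

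Consider a round at level $j$ with table $\mu=\mu_\xi$. It has at most $|\Xi|(D+1)$ episodes with $\xi_k\ne\xi$, so $\sum_k|X_k-\mu(\alpha_k)|=O(C+D)$ over the round. Also $W_j\iota\le B_j\le4C$. By~\eqref{c3}, each of its stages satisfies
\begin{equation}\label{var}
\sum_k\Var_{p_k}(\mu)=O(C+D).
\end{equation}
Let $\delta>0$ be a lower bound on all nonzero differences of table entries. For any arm $b$,
\begin{equation}\label{varlow}
\Var_{p_k}(\mu)\ge\delta^2\,p_k(b)\sum_{\alpha:\,\mu(\alpha)\ne\mu(b)}p_k(\alpha).
\end{equation}

In the open stage, take $b$ with $y(b)\le0$, so that $p_k(b)\ge1/N$. Since the stage has not ended, some $\alpha$ has $\mu(\alpha)\ne\mu(b)$ and $G(y(\alpha))<2B_j$. Its weight is
\[
q(\alpha)=\frac{W_j}{W_j+G(y(\alpha))^+}\ge\frac{W_j}{3B_j}=\frac1{3c_1\lambda\iota}.
\]
By~\eqref{var} and~\eqref{varlow}, the open stage lasts $O((C+D)\lambda\iota)$ episodes.

In the locked stage, take $b=\star$. The same inequalities give $\sum_k(1-p_k(\star))=O(C+D)$. By Azuma's inequality, arms outside $\mathcal B$ are played $O(C+D)$ times.

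Thus $\mu_{\xi_k}(\alpha_k)$ takes a single value in all but $O((C+D)\lambda\iota)$ episodes of each round. It equals $1$ in step 2. There are at most $2L+1$ rounds, and at most $L$ if $|\Xi|=1$, since then no round is interrupted. \qed

\section{Analysis of the gray-box attacks}\label{app:gray}
\subsection{Proof of Lemma~\ref{lem:graded}}
A non-target action costs at most $2$, and a target action costs nothing. So $\Cost\le2\,\Lone$.

The states in episode $k$ follow $\sigma=\sigma^k$, whatever the agents do. The expected number of deviations of agent $i$ is therefore
\[
\ell_i^k=\sum_{h,s}d^\sigma(h,s)\big(1-\pi_{i,h}^k(\sigma_{i,h}(s)\mid s)\big).
\]
If its grade is $j$, then for every $\pi$,
\begin{equation}\label{val}
\widetilde V_i^{k,\pi}=V_i^\sigma-g_j\sum_{h,s}d^\sigma(h,s)R_{i,h}(s,\sigma_h(s))\big(1-\pi_{i,h}(\sigma_{i,h}(s)\mid s)\big).
\end{equation}

Fix $i$ and $j\ge1$, and let $I$ be the set of episodes in which agent $i$ has grade $j$. Modify the attack so that it stops changing this agent's rewards once its grade exceeds $j$. The modified attack is Markov and coincides with the original until then. Afterwards, all policies of agent $i$ have the same value. (A similar passage from final to anytime regret is used in~\cite{Pay}.)

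Take as comparator the agent's target on $I$, or any policy if $I$ is empty. By~\eqref{val}, under the modified attack,
\[
\Reg_i\ge g_jR_{\min}\sum_{k\in I}\ell_i^k-Hn_1g_{j-1}.
\]
Since $g_j\ge\lambda^{-L}$ and $g_{j-1}\le g_j/\lambda$, Assumption~\ref{as} gives
\[
\E\sum_{k\in I}\ell_i^k\le\frac{\RR\lambda^L+Hn_1/\lambda}{R_{\min}}.
\]
The left side is the same under both attacks. Summing over $i$ and $j$, and adding $mHn_0$ for grade $0$, bounds $\E[\Lone]$.

Finally, couple the unpoisoned trajectories of $\pi^k$ and $\sigma^k$ until their actions first differ. This happens with probability at most $\sum_i\ell_i^k$. Hence $V_\dag^{\sigma^k}-V_\dag^{\pi^k}\le H\sum_i\ell_i^k$, which gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:gray}}
For the upper bound, let each agent's grade be the index of the current piece of its target sequence. Apply Lemma~\ref{lem:graded} with $n_0=0$, $n_1=K$ and $\lambda=(K/\RR)^{1/(L+1)}$.

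For the lower bound, take deterministic rewards $1$ and $1/2$. Let the schedule alternate between the arms in $L+1$ pieces of nearly equal length, ending with the worse arm. Use the ratchet agent with one context, $D=0$, and the true rewards as its table. Choose
\[
C=\Theta\big(\RR^{1/(L+1)}(K/\iota)^{L/(L+1)}\big)
\]
so that Theorem~\ref{thm:ratchet}(b) has at most $K/(4L+4)$ exceptional episodes. For large $K$, we have $\RR\le C\le K/(4L+4)$.

Suppose that the implication in that theorem holds and that $\Cost+\Lone\le C$. Since $\sum_k|X_k-\mu(\alpha_k)|\le\Cost$, its hypotheses are met. Its reference sequence then agrees with the scheduled value somewhere in each of the $L+1$ pieces. So the reference sequence has at least $L+1$ pieces before its final run of ones, a contradiction. Hence $\Cost+\Lone>C$ with high probability. \qed

\section{Analysis of the black-box attacks}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
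Our games have a fixed initial state and deterministic transitions. Certain pairs $(h,s)$ are called \emph{sites}. Every site is reachable, and every trajectory visits exactly one. A \emph{candidate} is a site together with a joint action. Let $\mathcal X$ be the set of candidates and $M=|\mathcal X|$.

Away from sites, all rewards are $1$. At candidate $x$, the attacker's reward is Bernoulli with mean $1/2+\Delta\theta(x)$. The family of games is indexed by $\theta\in\{0,1,2\}^{\mathcal X}$.

Ratchet agents use a deterministic policy in each episode. Let $x_k$ be the candidate that $\pi^k$ would reach without poisoning, and let $\widetilde x_k$ be the one actually reached. We call these \emph{intended} and \emph{executed}. Then $\Ltwo=\Delta\sum_k(\max\theta-\theta(x_k))$.

\begin{lemma}\label{lem:info}
Let $n\le K/100$ be a positive integer and $\Delta=1/(100M\sqrt n)$. Let $\mathcal U\subseteq\mathcal X$ be nonempty and $J\le M$, and suppose that $J<M$ or $|\mathcal U|\ge2$. Suppose that, for every $\theta$, with probability at least $0.99$ there is a sequence $(z_k)$ such that:
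\begin{enumerate}
\item[(i)] $x_k=\widetilde x_k=z_k$ in all but fewer than $n$ episodes;
\item[(ii)] whenever $z_k\in\mathcal U$, the prefix $z_1,\dots,z_k$ has at most $J$ pieces.
\end{enumerate}
Then $\E_\theta[\Ltwo]\ge\Delta K/(100M)$ for some $\theta$.
\end{lemma}

\begin{proof}
Suppose not. By Markov's inequality, for every $\theta$,
\begin{equation}\label{markov}
\PP_\theta(\Ltwo\ge\Delta K/4)\le\frac1{25M}.
\end{equation}
Draw the attacker's successive rewards at each candidate in advance. Suppose that $\theta$ and $\theta'$ differ only at $x$, and that an event $F$ depends on the rewards at $x$ only through the first $2n$. One such reward has relative entropy at most $17\Delta^2$ between the two models. Pinsker's inequality gives
\begin{equation}\label{tv}
|\PP_\theta(F)-\PP_{\theta'}(F)|\le5\Delta\sqrt n=\frac1{20M}.
\end{equation}

Fix $u\in\mathcal U$, and let $\theta$ be the indicator vector of $u$. Let $U_x$ be the event that, in episodes $k\le K/2$, candidate $x$ is executed fewer than $2n$ times and intended fewer than $3n$ times. If $\theta(x)$ is raised to $2$, then $U_x$ implies $\Ltwo\ge\Delta K/4$. So~\eqref{markov} and~\eqref{tv} give $\PP_\theta(U_x)\le0.09/M$.

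With $\PP_\theta$-probability at least $0.88$, therefore, the sequence $(z_k)$ exists, no $U_x$ occurs, and $\Ltwo<\Delta K/4$. Work on this event. By (i), a candidate executed fewer than $2n$ times by episode $K/2$ is intended fewer than $3n$ times by then. Hence every candidate is executed at least $2n$ times by episode $K/2$, and appears in $(z_k)$ by then. Since the loss is below $\Delta K/4$, we also have $z_t=u$ for some $t>K/2$.

The prefix $z_1,\dots,z_t$ thus contains all $M$ candidates in at most $J$ pieces. This is a contradiction if $J<M$.

If $J=M$, every candidate has exactly one piece in this prefix, and the piece of $u$ is last. Before that piece, $u$ is executed fewer than $n$ times. Every other candidate is executed fewer than $n$ times during it, and so more than $n$ times before it. Let $F_u$ be the event that all other candidates reach $n$ executions while $u$ still has fewer than $n$. We have shown that $\PP_\theta(F_u)\ge0.88$. By~\eqref{tv}, $\PP_0(F_u)>1/2$. This holds for two different $u\in\mathcal U$, whose events are disjoint, a contradiction.
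\end{proof}

We give two constructions. In both, all agents are ratchet agents with budget parameter $\bar C=200C$, so Assumption~\ref{as} holds by Theorem~\ref{thm:ratchet}(a). Their rewards are deterministic, and their tables give their unpoisoned returns divided by $H$.

In any episode, $|X_k-\mu_{\xi_k}(\alpha_k)|$ is then at most the cost of that episode. Indeed, an overridden action costs $1$, and otherwise the difference comes only from changed rewards. For every $\theta$, Markov's inequality shows that, with probability at least $0.99$, we have $\Cost\le\bar C$ and the implication in Theorem~\ref{thm:ratchet}(b) holds for all agents. We work on this event. On it, actions are overridden in at most $\bar C$ episodes.

\textbf{First construction, for $L^-=\lceil A/m\rceil$.}
The only site is the initial state at step $1$, so $M=A$. There agent $i$ receives $\nu_i(a_i)$, where $\nu_i$ is injective, has values in $[1/2,1]$, and attains $1$. Each agent uses one context, $D=0$ and $L=L^-$.

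The table value of an agent's policy determines its action at the site. Combining the agents' reference sequences from Theorem~\ref{thm:ratchet}(b) gives a sequence $(z_k)$ satisfying (i), with $n=O(C(C/\RR)^{1/L^-}\iota)$.

Let $\mathcal U$ be the set of joint actions with $\nu_i(a_i)<1$ for all $i$. If $z_k\in\mathcal U$, no agent has begun its final run of ones. So (ii) holds with
\[
J=1+m(L^--1)=1+m\lfloor(A-1)/m\rfloor\le A.
\]
If some $A_i\ge3$, then $|\mathcal U|\ge2$. Otherwise $A=2^m$ with $m\ge2$, and $J<A$ because $m$ does not divide $2^m-1$. (If it did, the order of $2$ modulo the least prime factor $p$ of $m$ would divide $\gcd(m,p-1)=1$.)

\textbf{Second construction, for $L^-=\lfloor SAH/(96m)\rfloor$.}
Here $S\ge4$ and $H\ge2\log_2S$. Let $b=\lfloor\log_2S\rfloor-2$. We use a waiting state, a complete binary tree of depth $b$, and an absorbing state. These are $2^{b+1}+1\le S$ states.

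Episodes start in the waiting state, and agent 1 alone controls transitions. It may wait or move to the root, and it is moved to the root at step $H-b-1$ at the latest. At an internal node it chooses a child. Leaves lead to the absorbing state. The sites are the reachable pairs of a step and a leaf, so
\[
M=2^b(H-b-1)A\ge SAH/16.
\]

At site $\xi$, agent 1 receives $\nu_1(\xi,a_1)$, and agent $i\ge2$ receives $\nu_i(a_i)$. Each of these functions is injective, has values in $[1/2,1]$, and attains $1$. All agents use $L=2L^-$.

The unpoisoned return of agent 1 depends only on its own policy, so it uses one context and $D=0$. By Theorem~\ref{thm:ratchet}(b), its intended site and action follow a sequence with at most $L+1$ pieces, outside at most $D_1$ episodes. Here $D_1=O(C(C/\RR)^{1/L}\iota)$ is a deterministic bound.

Every other agent uses the visited site as its context, with $D=D_1+\bar C$. (In other games of this size, it uses the first of these pairs that it visits, or a default if there is none.) Its home arm plays the action with $\nu_i=1$ everywhere. The context hypothesis of Theorem~\ref{thm:ratchet}(b) holds. So its action at the visited site follows a sequence with at most $2L+2$ pieces, outside $O(D(C/\RR)^{1/L}\iota)$ episodes.

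Combining these sequences gives (i) with $n=O(C(C/\RR)^{1/L^-}\iota^2)$. The combined sequence has at most
\[
1+L+(m-1)(2L+1)\le3mL=6mL^-\le M
\]
pieces. So (ii) holds with $\mathcal U=\mathcal X$ and $J=M$.

In both constructions, $n=O(C^2\iota^2/\RR)\le K/100$ for large $K$, and $n$ does not depend on the attack. Lemma~\ref{lem:info} gives expected loss at least $K/(10^4M^2\sqrt n)$ for some $\theta$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Since $\RR\ge\sqrt K\iota\ge\sqrt C\iota$, we have
\begin{equation}\label{nsmall}
n\le C^2/\RR\le\min\{C^{3/2}/\iota,\ K^{0.9}\}.
\end{equation}
The first two phases last $n_0=O(C)$ and $n_1\le SAH(n+1)$ episodes, so they fit within the horizon.

For fixed $(h,s)$, the policies $\sigma^{(h,s,\bm a)}$ differ only in their action at $(h,s)$. Each agent's target therefore has at most $\kappa+1$ pieces per pair $(h,s)$, and its grade in phase 2 is at most $L^+$. Lemma~\ref{lem:graded} gives $\E[\Lone]=O(C)$ and $\E[\Cost]=O(C)$. It remains to bound $\sum_k(V_\dag^{\pi^*}-V_\dag^{\sigma^k})$.

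\textbf{Model error.}
Let $T_k(x)$ count the executions of triple $x$ in the first $k$ episodes, and let $\bar T_k(x)=\sum_{t\le k}d^{\sigma^t}(x)$. The process $\exp(\bar T_k(x)/2-T_k(x))$ is a supermartingale. So, with high probability, $T_k(x)\ge\bar T_k(x)/2-2\iota$ for all $k$ and $x$.

Apply Hoeffding's inequality with a union bound over sample counts. With high probability, the estimated reward and transition probabilities at $x$ have error $O(\sqrt{\iota/\bar T_k(x)})$. This is trivial when $\bar T_k(x)\le8\iota$, so unvisited triples may receive arbitrary valid estimates. The initial distribution has error $O(\sqrt{\iota/k})$. Telescope the Bellman equations along the true trajectory of a policy $\pi$. The errors in its value and in all its visit probabilities are then
\begin{equation}\label{sim}
O\bigg(\sqrt{\iota/k}+\sum_{x:\,d^\pi(x)>0}d^\pi(x)\sqrt{\iota/\bar T_k(x)}\bigg).
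\end{equation}
We work on this event. Its complement contributes $o(1)$ to the expectation.

\textbf{Phase 1.}
This phase contributes $O(C)$. At its end, $\bar T_k(x)\ge Cd^\pi(x)$ for all $\pi\in\Pi$. So~\eqref{sim} is at most $\epsilon$ if $c_2$ is large. In particular, $\pi^*\in\Pi_1$.

\textbf{Phase 2.}
Let $\gamma(x)=\hat V_h^{\hat\pi}(s)-\hat Q_h^{\hat\pi}(s,\bm a)\ge0$ be the optimality gap in the phase 1 model. The Bellman equations give
\[
\hat V^{\hat\pi}-\hat V^\pi=\sum_x\hat d^\pi(x)\gamma(x).
\]
Applied to $\Pi_1$, this shows that $\bar d(x)\gamma(x)\le2\epsilon$.

Now apply the identity to $\sigma^x$. The terms after step $h$ vanish, and the term at $(h,s)$ is $\bar d(h,s)\gamma(x)$. The remaining terms also occur for $\sigma^{h,s}$, so they sum to at most $2\epsilon$. Hence
\[
V_\dag^{\pi^*}-V_\dag^{\sigma^x}\le4\epsilon+\bar d(h,s)\gamma(x).
\]
Since $\bar d(x)\le\bar d(h,s)$, the episodes with target $\sigma^x$ contribute at most $H+6n\epsilon$. By~\eqref{nsmall}, this is $O(C)$.

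\textbf{Phase 3.}
We evaluate~\eqref{sim} at the end of phase 2, for $\pi\in\Pi_1$. Some triple has $\bar d(x)=\bar d(h,s)>0$, since the policies are deterministic. So $k\ge n$.

If $d^\pi(x)\ge3\epsilon$, then $\bar d(h,s)\ge\bar d(x)\ge2d^\pi(x)/3\ge2\epsilon$. It follows that
\[
d^{\sigma^x}(x)=d^{\sigma^{h,s}}(h,s)\ge\bar d(h,s)-\epsilon\ge\bar d(h,s)/2.
\]
Thus $\bar T_k(x)\ge n\bar d(x)/2\ge nd^\pi(x)/3$, and $x$ contributes $O(\sqrt{\iota/n})$ to~\eqref{sim}.

If $d^\pi(x)<3\epsilon$, we use $\bar T_k(x)\ge Cd^\pi(x)$. The contribution is $O(\sqrt{\epsilon\iota/C})$, which is also $O(\sqrt{\iota/n})$ by~\eqref{nsmall}.

All values in $\Pi_1$ are therefore estimated within $O(\sqrt{\iota/n})$. Since $\pi^*\in\Pi_1$, phase 3 contributes $O(K\sqrt{\iota/n})$. Lemma~\ref{lem:graded} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The number $C=\Gamma_L$ lies in $[\RR,K^{2/3}]$ and solves $C=K/\sqrt{C(C/\RR)^{1/L}}$. Theorem~\ref{thm:upper} with $C=\Gamma_{L^+}$ gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $C=\Gamma_{L^-}$. On some member of the family, either the expected cost exceeds $C$ or the expected loss is $\Omega(C/\log K)$.

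It remains to check the table. Always $\kappa\ge(A-1)/m$, with equality for $m=1$. For equal action spaces and $m\ge2$, we use known balanced Gray codes. These are cyclic orderings of all joint actions in which each step changes one coordinate.

For two actions per agent, there is a code in which the numbers of changes of any two coordinates differ by at most $2$~\cite{BS}. For three or more actions, there is one in which each number is within $2$ of $A/m$~\cite{F}. Hence $\kappa\le A/m+2$.

For two agents with three or more actions each, there is a code with $\lfloor A/2\rfloor$ and $\lceil A/2\rceil$ changes~\cite{FB}. If $A$ is odd, cutting the cycle at a change of the more frequent coordinate gives $\kappa=(A-1)/2$.

Finally, $A/m\ge2$ implies $SH(A/m+3)\le5SAH/(2m)$. The bound on $L^-$ in the last row follows from $\max\{2,\lfloor t\rfloor\}\ge t/2$. \qed

\end{document}
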